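\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the One-Shot Exponents for Convex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng and Gao bounded the trace-distance error of convex splitting in terms of the sandwiched R\'enyi information of order $\alpha\in[1,2]$, using complex interpolation of weighted noncommutative $L_p$ spaces. We prove their inequality, with the same constant and for arbitrary states on separable Hilbert spaces, in two short steps. The first is a pigeonhole proof of a second-moment lemma of Wilde. The second uses the Gram--Schmidt process and the inequalities of Jensen and H\"older. No interpolation, smoothing, pinching or R\'enyi data processing is needed. We also derive the exponential strong converse of Cheng and Gao by measuring the square root of a sum of tests, and we recover both of their sample-complexity bounds.
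\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Convex splitting}, due to Anshu, Devabathini and Jain \cite{ADJ}, hides the correlation between two quantum systems by placing one of them at a random position among independent decoys. Estimates of the remaining correlation lead to coding theorems for message compression, private communication and secret key distillation \cite{ADJ,CG,Wil}. This paper gives short elementary proofs of the one-shot estimates of Cheng and Gao \cite{CG}.

The setting is as follows. Fix density operators $\rho_{AB}$ and $\tau_A$ on separable Hilbert spaces and an integer $M\geq1$. On $A_1\ldots A_MB$, define
\begin{equation}\label{eq:states}
\omega^{(m)}:=\rho_{A_mB}\otimes\bigotimes_{k\neq m}\tau_{A_k},\qquad
\omega:=\frac1M\sum_{m=1}^M\omega^{(m)},\qquad
\omega^{(0)}:=\tau_A^{\otimes M}\otimes\rho_B .
\end{equation}
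The \emph{error} and the \emph{sample complexity} are
\begin{equation}
\Delta_M:=\tfrac12\big\|\omega-\omega^{(0)}\big\|_1,\qquad
M_\eps:=\inf\{M\geq1:\Delta_M\leq\eps\}.
\end{equation}
Two questions are addressed in \cite{CG}:
\begin{align}
&\textbf{How many positions are needed to reach error $\eps$?}\tag{Q1}\label{Q1}\\
&\textbf{What error remains with $M$ positions?}\tag{Q2}\label{Q2}
\end{align}
For \eqref{Q1}, $\log M_\eps$ is bounded on both sides by hypothesis-testing divergences \cite[Theorems 4 and 5]{CG}. The main result of that paper answers \eqref{Q2} with a one-shot error exponent and an exponential strong converse \cite[Theorems 6 and 7]{CG}:
\begin{align}
\Delta_M&\leq 2^{\frac2\alpha-2}\,\e^{-\frac{\alpha-1}{\alpha}\left(\log M-I^*_\alpha(\rho_{AB}\|\tau_A)\right)},
&&\alpha\in[1,2],\label{eq:main}\\
\Delta_M&\geq 1-4\,\e^{-\frac{1-\alpha}{\alpha}\left(D_{2-1/\alpha}(\rho_{AB}\|\tau_A\otimes\rho_B)-\log M\right)},
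&&\alpha\in[\tfrac12,1].\label{eq:mainsc}
\end{align}
The sandwiched R\'enyi information $I^*_\alpha$ and the Petz divergence $D_\beta$ are defined in Section~\ref{sec:lemmas}. Cheng, Gao, Li and Qiu \cite{CGLQ} have since shown that both exponents are exact for finite-dimensional i.i.d.\ states.

The proof of \eqref{eq:main} in \cite{CG} estimates a linear map between Kosaki's weighted $L_p$ spaces at $p=1$ and $p=2$, and then applies his complex interpolation theorem \cite{Kos}. A second route, in finite dimension, is due to Shteyner, Gangwar and Gour \cite{SGG}. They combine an exact $\chi^2$ identity with the Hermitian smoothing of Regula and Tomamichel \cite{RT}, and obtain a measured R\'enyi bound that implies \eqref{eq:main} by data processing. The work closest to ours is that of Wilde \cite{Wil}. He showed that $\Delta_M$ is the mean of an observable on a single pair $AB$ whose second moment on product states $\tau_A\otimes\sigma_B$ is small, and he converted this observable into binary tests to sharpen the answer to \eqref{Q1}. Observables with a second-moment constraint are also used in \cite[Lemma 3]{CGLQ}.

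We prove all four theorems of \cite{CG} named above, under the same numbers. The inequalities are known, and our contribution consists of the following three arguments.
\begin{enumerate}
\item Once the decoys are purified, the second-moment bound for Wilde's observable says that $M$ disjoint and equally likely events have probability at most $1/M$ each. There is no square to expand and there are no cross terms to cancel.
\item A single application of H\"older's inequality to this observable gives \eqref{eq:main} with its exact constant. The Schatten norm that appears is bounded by Gram--Schmidt and the scalar Jensen inequality. This replaces the weighted $L_p$ theory of \cite{CG} and the $\chi^2$ and smoothing theory of \cite{SGG}.
\item For the converse bounds we measure the square root of a sum of tests and integrate a scalar inequality. This replaces the pretty-good measurement in \cite{CG} and the trace inequality of \cite{Che} used to analyze it.
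\end{enumerate}

\medskip
Section~\ref{sec:lemmas} states and proves three lemmas, one for each item. Section~\ref{sec:sample} treats \eqref{Q1}, Section~\ref{sec:exp} treats \eqref{Q2}, and Section~\ref{sec:concl} compares the method with earlier ones. The whole proof of \eqref{eq:main} consists of Lemmas~\ref{lemm:obs} and~\ref{lemm:holder} and the line \eqref{eq:line}.

\section{Preliminaries and Three Lemmas}\label{sec:lemmas}

Hilbert spaces are separable and logarithms are natural. No state is assumed to be invertible. An \emph{observable} is a bounded self-adjoint operator, and a \emph{test} is an operator $0\leq T\leq\one$. We write $\{X>Y\}$ for the spectral projection of $X-Y$ on $(0,\infty)$, $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|$ for the operator norm or the norm of a vector. Identity factors are omitted.

Let $\rho$ and $\eta$ be states. For $\alpha>1$ and $s=\frac{\alpha-1}{\alpha}$, the sandwiched R\'enyi divergence \cite{MDS,WWY} is
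\begin{equation}\label{eq:sand}
D^*_\alpha(\rho\|\eta):=\frac1s\log\|R\|_\alpha,\qquad\text{where}\quad \rho=\eta^{s/2}R\,\eta^{s/2}
\end{equation}
and $R\geq0$ is supported in the support of $\eta$. The value is $+\infty$ if there is no such $R$ with $\|R\|_\alpha<\infty$. In finite dimension, $R=\eta^{-s/2}\rho\,\eta^{-s/2}$ whenever it exists. For $\beta\in[0,1)$ and $\eps\in(0,1)$, the Petz and hypothesis-testing divergences are
\begin{align*}
D_\beta(\rho\|\eta)&:=\frac{1}{\beta-1}\log\Tr\big[\rho^\beta\eta^{1-\beta}\big],\\
D_{\rm h}^\eps(\rho\|\eta)&:=\sup\big\{-\log\Tr[\eta T]:\ T\text{ a test},\ \Tr[\rho T]\geq1-\eps\big\},
\end{align*}
where $\rho^0$ is the support projection of $\rho$. Minimizing over states $\sigma_B$ gives
\[
I^*_\alpha(\rho_{AB}\|\tau_A):=\inf_{\sigma_B}D^*_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),\qquad
I_{\rm h}^\eps(\rho_{AB}\|\tau_A):=\inf_{\sigma_B}D_{\rm h}^\eps(\rho_{AB}\|\tau_A\otimes\sigma_B).
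\]
At $\alpha=1$ the exponents in \eqref{eq:main} and \eqref{eq:mainsc} are read as $0$, and both bounds are trivial.

The first lemma reduces $M$ positions to one. Its statement, and the choice of the observable, are the uniform case of \cite[Lemma 3.2]{Wil}. We give a different proof of the second-moment bound.

\begin{lemm}[Single-pair observable]\label{lemm:obs}
For all states $\rho_{AB}$, $\tau_A$ and every $M\geq1$, there is an observable $H$ on $AB$ with $\|H\|\leq1$ such that
\[
\Tr[\rho_{AB}H]=\Delta_M
\qquad\text{and}\qquad
\Tr\big[(\tau_A\otimes\sigma_B)H^2\big]\leq\frac1{4M}\quad\text{for every state }\sigma_B .
\]
\end{lemm}

The second lemma bounds a mean in one state by a second moment in another.

\begin{lemm}[Change of measure]\label{lemm:holder}
Let $\alpha\in(1,2]$ and $s=\frac{\alpha-1}{\alpha}$. If $\rho,\eta$ are states with $D^*_\alpha(\rho\|\eta)<\infty$ and $H$ is an observable with $\|H\|\leq1$, then
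\[
\Tr[\rho H]\leq\e^{sD^*_\alpha(\rho\|\eta)}\,\big(\Tr[\eta H^2]\big)^{s}.
\]
\end{lemm}

The third lemma passes from one position back to $M$. It is equivalent to \cite[Lemma 3]{CG}.

\begin{lemm}[Converse from one test]\label{lemm:conv}
For all states $\rho_{AB}$, $\tau_A$, every $M\geq1$, every test $T$ on $AB$ and every $c>0$,
\[
1-\Delta_M\leq(1+c)\Tr\big[\rho_{AB}(\one-T)\big]+(2+c+c^{-1})\,M\Tr\big[(\tau_A\otimes\rho_B)T\big].
\]
\end{lemm}

The lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Preliminaries}

The upper bounds on the error use only the first two of the following facts.

\begin{fact}[Optimal test \cite{Hel}]\label{fact:test}
For states $\rho$ and $\eta$, the maximum of $\Tr[T(\rho-\eta)]$ over tests is $\frac12\|\rho-\eta\|_1$, and it is attained at $T=\{\rho>\eta\}$.
\end{fact}

\begin{fact}[H\"older and Jensen]\label{fact:HJ}\leavevmode
\begin{enumerate}
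\item[(i)] If $\frac1p+\frac1q=1$ and $\|X\|_p,\|Y\|_q<\infty$, then $\Tr[XY]=\Tr[YX]$ and $|\Tr[XY]|\leq\|X\|_p\|Y\|_q$ \cite{Sim}.
\item[(ii)] If $\eta\geq0$, $\|u\|\leq1$ and $0<r\leq1$, then $\langle u,\eta^ru\rangle\leq\langle u,\eta u\rangle^r$.
\end{enumerate}
\end{fact}

Item (ii) is the scalar Jensen inequality for the spectral measure of $\eta$ in the vector $u$, with the missing mass $1-\|u\|^2$ placed at $0$.

\begin{fact}[L\"owner--Heinz; see \cite{Ped}]\label{fact:LH}
If $0\leq X\leq Y$ and $0<r\leq1$, then $X^r\leq Y^r$.
\end{fact}

\begin{fact}[Audenaert et al.\ \cite{Aud}]\label{fact:chernoff}
Let $F,G\geq0$ have finite trace, let $T=\{F>G\}$, and let $0<s<1$. Then
$\Tr[F(\one-T)]+\Tr[GT]\leq\Tr[F^{1-s}G^s]$.
\end{fact}

\begin{proof}
We include a form of Ozawa's argument (see \cite{JOPS}). The operator $C:=G+(F-G)T$ dominates both $F$ and $G$. Hence $\Tr[(C^{1-s}-F^{1-s})(C^s-G^s)]\geq0$ by Fact~\ref{fact:LH}. Expanding this and using Fact~\ref{fact:LH} again,
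\[
\Tr[F^{1-s}G^s]\geq\Tr[F^{1-s}C^s]+\Tr[C^{1-s}G^s]-\Tr C\geq\Tr[F+G-C]=\Tr[F(\one-T)+GT].\qedhere
\]
\end{proof}

\subsection{Proofs of the Three Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lemm:obs}]
Let $U:=\{\omega>\omega^{(0)}\}-\frac12\one$. Then $\|U\|=\frac12$, and $U$ is invariant under permutations of $A_1,\ldots,A_M$ because $\omega-\omega^{(0)}$ is. Let $|\phi\rangle_{AA'}$ purify $\tau_A$. Contracting $U$ with $|\phi\rangle$ at positions $2,\ldots,M$, or at all positions, gives observables
\[
U_{A_1B}:=\langle\phi|^{\otimes(M-1)}\,U\,|\phi\rangle^{\otimes(M-1)},\qquad
U_B:=\langle\phi|^{\otimes M}\,U\,|\phi\rangle^{\otimes M}
\]
of norm at most $\frac12$. Put $H:=U_{A_1B}-U_B$, so that $\|H\|\leq1$. By symmetry and Fact~\ref{fact:test},
\[
\Tr[\rho_{AB}H]=\Tr\big[U(\omega^{(1)}-\omega^{(0)})\big]=\Tr\big[U(\omega-\omega^{(0)})\big]=\Delta_M .
\]

Now let $|\psi\rangle_{BB'}$ purify $\sigma_B$, and set $\Phi:=|\phi\rangle^{\otimes M}\otimes|\psi\rangle$. Write $\phi_m$ for the projection $|\phi\rangle\langle\phi|$ on $A_mA_m'$. The projections
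\[
P_m:=(\one-\phi_m)\prod_{k\neq m}\phi_k,\qquad m=1,\ldots,M,
\]
are mutually orthogonal: $P_m$ is the event that position $m$, and no other, is found outside $|\phi\rangle$. By the definition of the two contractions,
\begin{equation}\label{eq:key}
\boxed{\;P_1U\Phi=\phi_2\cdots\phi_M\,U\Phi-\phi_1\cdots\phi_M\,U\Phi=H\Phi.\;}
\end{equation}
The vector $U\Phi$ is invariant under permutations of the pairs $A_mA'_m$, so the vectors $P_mU\Phi$ all have the same length. Therefore
\[
\Tr\big[(\tau_A\otimes\sigma_B)H^2\big]=\|H\Phi\|^2=\frac1M\sum_{m=1}^M\|P_mU\Phi\|^2\leq\frac1M\|U\Phi\|^2\leq\frac1{4M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:holder}]
Take $R$ as in \eqref{eq:sand} and put $K:=\eta^{s/2}H\eta^{s/2}$. Since $\frac1\alpha+s=1$, Fact~\ref{fact:HJ}(i) gives\footnote{In infinite dimension, cyclicity applies because $\eta^{s/2}$ has finite $\frac2s$-norm and $\frac s2+\frac1\alpha+\frac s2=1$. Also, $K$ is compact and self-adjoint, so it has an orthonormal eigenbasis.}
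\[
\Tr[\rho H]=\Tr[RK]\leq\|R\|_\alpha\|K\|_{1/s}=\e^{sD^*_\alpha(\rho\|\eta)}\Big(\sum_i|\lambda_i|^{1/s}\Big)^s,
\]
where $\lambda_1,\lambda_2,\ldots$ are the nonzero eigenvalues of $K$, with orthonormal eigenvectors $v_1,v_2,\ldots$. It remains to show that $\sum_i|\lambda_i|^{1/s}\leq\Tr[\eta H^2]$.

The vectors $w_i:=\eta^{s/2}v_i$ satisfy $\eta^{s/2}Hw_i=\lambda_iv_i$. So they are linearly independent, and $\eta^sHw_i=\lambda_iw_i$. Let $e_1,e_2,\ldots$ be their Gram--Schmidt orthonormalization. Then $(\eta^sH-\lambda_i)e_i$ lies in the span of $w_1,\ldots,w_{i-1}$, which is orthogonal to $e_i$. Hence $\lambda_i=\langle e_i,\eta^sHe_i\rangle$, and
\[
|\lambda_i|^2\overset{\text{(a)}}{\leq}\langle He_i,\eta^{2s}He_i\rangle\overset{\text{(b)}}{\leq}\langle He_i,\eta He_i\rangle^{2s}.
\]
Here (a) is Cauchy--Schwarz, and (b) is Fact~\ref{fact:HJ}(ii), which applies since $\|He_i\|\leq1$ and $2s\leq1$. Raising to the power $\frac1{2s}$ and summing gives
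$\sum_i|\lambda_i|^{1/s}\leq\sum_i\langle e_i,H\eta He_i\rangle\leq\Tr[\eta H^2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:conv}]
Write $a:=\Tr[\rho_{AB}(\one-T)]$ and $b:=\Tr[(\tau_A\otimes\rho_B)T]$. Let $T_m$ be the copy of $T$ on $A_mB$, and define
\[
X:=(T_1+\cdots+T_M)^{1/2}.
\]
Fact~\ref{fact:LH} gives $X\geq T_m^{1/2}\geq T_m$, and so $(\one-X)^2\leq\one-T_m+\sum_{k\neq m}T_k$ for each $m$. The marginal of $\omega^{(m)}$ on $A_kB$ is $\rho_{AB}$ if $k=m$ and $\tau_A\otimes\rho_B$ otherwise. Thus
\begin{equation}\label{eq:moments}
\Tr\big[\omega(\one-X)^2\big]\leq a+Mb,\qquad \Tr\big[\omega^{(0)}X^2\big]=Mb .
\end{equation}
Let $p$ and $q$ be the distributions of the outcome $x$ when $X$ is measured in $\omega$ and in $\omega^{(0)}$. The measure $\min\{p,q\}$ has mass $1-\sup_E\,(p(E)-q(E))$, with $E$ ranging over Borel sets. By Fact~\ref{fact:test}, this mass is at least $1-\Delta_M$. Integrate the scalar inequality
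\[
1=\big((1-x)+x\big)^2\leq(1+c)(1-x)^2+(1+c^{-1})x^2
\]
against $\min\{p,q\}$, and bound this measure by $p$ in the first term and by $q$ in the second. By \eqref{eq:moments},
\[
1-\Delta_M\leq(1+c)(a+Mb)+(1+c^{-1})Mb.\qedhere
\]
\end{proof}

\begin{remark}
Each proof adapts a classical device. The vectors $P_mU\Phi$ are the first-order terms of Hoeffding's decomposition \cite{Hoe} in purified form. The same orthogonality is verified in \cite{CG,Wil} by computing cross terms. The Gram--Schmidt step is Schur's triangularization (see \cite{Sim}). The step $X\geq T_m$ and the parameter $c$ come from the proof of the Hayashi--Nagaoka inequality \cite{HN}.
\end{remark}

\section{Sample Complexity (Bounds on the Number of Positions)}\label{sec:sample}

Lemma~\ref{lemm:obs} bounds $M_\eps$ from above, and Lemma~\ref{lemm:conv} bounds it from below. Section~\ref{sec:exp} does not depend on this section.

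\subsection{Direct Bound}

\begin{theo}\label{theo:direct}
For all states $\rho_{AB}$, $\tau_A$ and all $0<\delta<\eps<1$,
\[
\log M_\eps\leq I_{\rm h}^{1-\eps+\delta}(\rho_{AB}\|\tau_A)+\log\frac1{\delta^2}.
\]
\end{theo}

\begin{proof}
Fix $\sigma_B$ such that $d:=D_{\rm h}^{1-\eps+\delta}(\rho_{AB}\|\tau_A\otimes\sigma_B)$ is finite; if there is none, the claim is trivial. Since $d\geq0$, the integer $M:=\lfloor\e^d/\delta^2\rfloor$ is at least $\e^d/(2\delta^2)$. Take $H$ from Lemma~\ref{lemm:obs} and let $T:=\{H>\delta\one\}$. From $T\leq H^2/\delta^2$ we get
\[
\Tr[(\tau_A\otimes\sigma_B)T]\leq\frac1{4M\delta^2}<\e^{-d}.
\]
The definition of $d$ then forces $\Tr[\rho_{AB}T]<\eps-\delta$. Since $H\leq\delta\one+T$, it follows that $\Delta_M<\eps$. So $M_\eps\leq\e^d/\delta^2$, and we take the infimum over $\sigma_B$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4]{CG} is $I_{\rm h}^{1-\eps+3\delta}+\log(\nu^2/\delta^4)$ for $\delta<\eps/3$, with a dimensional factor $\nu\geq1$. It follows from Theorem~\ref{theo:direct}, because $I_{\rm h}^\eps$ is nondecreasing in $\eps$. Thresholding $H$ is Wilde's idea, and his finer analysis improves the order $\delta^{-2}$ to $\delta^{-1}$ \cite[Corollary 3.4]{Wil}. Lower bounds on $M_\eps$ are discussed in \cite[\S3.5]{Wil}.
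\end{remark}

\subsection{Converse Bound}

\begin{theo}\label{theo:converse}
Let $\rho_{AB}$, $\tau_A$ be states. Let $\eps\in(0,1)$, $0<\delta<1-\eps$ and $c>0$ be such that $\kappa:=c\eps-c+(1+c)\delta$ is positive.\footnote{The condition $\kappa>0$ is implicit in \cite[Theorem 5]{CG}, where the same logarithm appears.} Then
\[
\log M_\eps\geq D_{\rm h}^{1-\eps-\delta}(\rho_{AB}\|\tau_A\otimes\rho_B)-\log\frac{2+c+c^{-1}}{\kappa}.
\]
\end{theo}

\begin{proof}
Suppose that $\Delta_M\leq\eps$, and let $T$ be a test with $\Tr[\rho_{AB}T]\geq\eps+\delta$. Lemma~\ref{lemm:conv} gives
\[
(2+c+c^{-1})\,M\Tr[(\tau_A\otimes\rho_B)T]\geq(1-\eps)-(1+c)(1-\eps-\delta)=\kappa .
\]
Take logarithms and optimize over $T$ and $M$.
\end{proof}

\section{Exponents (Bounds on the Trace Distance)}\label{sec:exp}

We now prove \eqref{eq:main} and \eqref{eq:mainsc}. Let $D$ denote the quantum relative entropy, and put $I:=D(\rho_{AB}\|\tau_A\otimes\rho_B)$. To decide when the exponents are positive we use, as \cite{CG} does, two standard finite-dimensional facts \cite{Tom}: $D^*_\alpha$ decreases to $D$ as $\alpha\downarrow1$, and $D_\beta$ increases to $D$ as $\beta\uparrow1$. These facts play no role in the inequalities themselves.

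\subsection{One-Shot Error Exponent}

\begin{theo}\label{theo:exp}
For all states $\rho_{AB}$, $\tau_A$ on separable Hilbert spaces, every $M\geq1$ and every $\alpha\in[1,2]$,
\[
\Delta_M\leq 2^{\frac2\alpha-2}\,\e^{-\frac{\alpha-1}{\alpha}\left(\log M-I^*_\alpha(\rho_{AB}\|\tau_A)\right)}.
\]
In finite dimension, $\sup_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}\big(\log M-I^*_\alpha(\rho_{AB}\|\tau_A)\big)>0$ exactly when $\log M>I$.
\end{theo}

\begin{proof}
We may assume $\alpha>1$. Let $s=\frac{\alpha-1}{\alpha}$ and take $H$ from Lemma~\ref{lemm:obs}. For every $\eta=\tau_A\otimes\sigma_B$ with $D^*_\alpha(\rho_{AB}\|\eta)<\infty$, Lemma~\ref{lemm:holder} gives
\begin{equation}\label{eq:line}
\Delta_M=\Tr[\rho_{AB}H]\leq\e^{sD^*_\alpha(\rho_{AB}\|\eta)}\big(\Tr[\eta H^2]\big)^s\leq\e^{sD^*_\alpha(\rho_{AB}\|\eta)}\,(4M)^{-s}.
\end{equation}
Since $4^{-s}=2^{\frac2\alpha-2}$, the infimum over $\sigma_B$ is the stated bound.

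In finite dimension, $D^*_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)\geq D(\rho_{AB}\|\tau_A\otimes\sigma_B)=I+D(\rho_B\|\sigma_B)\geq I$. So $I^*_\alpha$ lies between $I$ and $D^*_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)$, which tends to $I$ as $\alpha\downarrow1$. This proves the last assertion.
\end{proof}

\begin{remark}
In finite dimension one can also measure $H$. Let $p$ and $q$ be the distributions of the outcome $x\in[-1,1]$ in $\rho_{AB}$ and in $\eta$. If the classical R\'enyi divergence $D_\alpha(p\|q)$ is finite, the scalar H\"older inequality and $|x|^{1/s}\leq x^2$ give
\[
\Delta_M=\sum_xp(x)\,x\leq\Big(\sum_xp(x)^\alpha q(x)^{1-\alpha}\Big)^{1/\alpha}\Big(\sum_xq(x)\,x^2\Big)^s\leq\e^{sD_\alpha(p\|q)}(4M)^{-s}.
\]
This one line recovers the measured R\'enyi refinement of \cite[Corollary 5]{SGG} for uniform weights. It also shows that Lemma~\ref{lemm:holder} can be deduced from data processing for $D^*_\alpha$. We gave a direct proof so that Theorem~\ref{theo:exp} does not rest on that result.
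\end{remark}

\subsection{One-Shot Exponential Strong Converse}

\begin{theo}\label{theo:sc}
For all states $\rho_{AB}$, $\tau_A$ on separable Hilbert spaces, every $M\geq1$ and every $\alpha\in[\frac12,1]$,
\[
\Delta_M\geq1-4\,\e^{-\frac{1-\alpha}{\alpha}\left(D_{2-1/\alpha}(\rho_{AB}\|\tau_A\otimes\rho_B)-\log M\right)}.
\]
In finite dimension, $\sup_{\alpha\in[1/2,1]}\frac{1-\alpha}{\alpha}\big(D_{2-1/\alpha}(\rho_{AB}\|\tau_A\otimes\rho_B)-\log M\big)>0$ exactly when $\log M<I$.
\end{theo}

\begin{proof}
With Lemma~\ref{lemm:conv} in hand, we finish as in \cite{CG}. Put $\eta=\tau_A\otimes\rho_B$ and $s=\frac{1-\alpha}{\alpha}$, so that $1-s=2-\frac1\alpha$. The case $s=0$ is trivial. For $0<s<1$, let $T:=\{\rho_{AB}>2M\eta\}$. Then
\[
1-\Delta_M\overset{\text{(a)}}{\leq}2\big(\Tr[\rho_{AB}(\one-T)]+2M\Tr[\eta T]\big)
\overset{\text{(b)}}{\leq}2(2M)^s\Tr\big[\rho_{AB}^{1-s}\eta^s\big]
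\leq4M^s\e^{-sD_{1-s}(\rho_{AB}\|\eta)},
\]
where (a) is Lemma~\ref{lemm:conv} with $c=1$ and (b) is Fact~\ref{fact:chernoff}. For $s=1$, take $T=\rho_{AB}^0$, which makes (b) an equality. The last assertion holds because $D_\beta(\rho_{AB}\|\eta)$ increases to $I$ as $\beta\uparrow1$.
\end{proof}

\section{Conclusions and Discussions}\label{sec:concl}

The proof shows why interpolation is unnecessary for \eqref{eq:main}. Cheng and Gao control the convex-splitting map on a whole weighted $L_p$ space, whereas the trace distance depends on just one optimal test. That test produces one observable $H$, which obeys a uniform bound and a second-moment bound at the same time. Passing between the two bounds then takes only the concavity of $t\mapsto t^{2s}$. The restriction $\alpha\leq2$ is the condition $2s\leq1$, and the prefactor $2^{2/\alpha-2}$ is $\|U\|^{2s}$.

To get the full constant, it matters that $H$ is not first converted into binary tests. Combining Wilde's threshold bound \cite[Theorem 3.1]{Wil} with the usual estimate $\Tr[\rho T]\leq(\e^{D^*_\alpha(\rho\|\eta)}\Tr[\eta T])^s$ gives
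\[
\Delta_M\leq\e^{sI^*_\alpha(\rho_{AB}\|\tau_A)}\int_0^1(1+4Mt^2)^{-s}\,\mathrm{d}t .
\]
As $M\to\infty$, this exceeds \eqref{eq:main} by a factor tending to $\alpha/(2-\alpha)$ when $1<\alpha<2$, and by a factor of order $\log M$ when $\alpha=2$. Lemma~\ref{lemm:holder} avoids both losses.

Finally, we have not reproved the map-norm estimate \cite[Lemma 2]{CG}, since none of the four theorems needs it any longer. The coding theorems of \cite[\S5]{CG} draw their convex-splitting estimates from Theorems~\ref{theo:direct} and~\ref{theo:exp}, so the proofs above can be used there too.

\end{document}
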